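# When Is Predtron Optimal? A First-Moment Law for General Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predtron framework of Jain, Natarajan and Tewari gives perceptron-style loss bounds for general losses and norms, under a margin condition that forces all correct predictions to tie. We ask what can be learned at the perceptron's rate when ties are not required and labels may be noisy. To every finite loss, and every model of how labels depend on linear scores, we attach a number $\rho$. It is the largest loss of the best constant prediction when the mean score is the same for all labels. A generalized Predtron reaches average loss $\rho$ at the perceptron's rate in every noiseless margin model and every compact model.

Two converses hold for all models. Unconditionally, a learner that uses the norm as a black box needs exponentially many queries to beat $\rho$. Under the $k$-partite bipartite planted clique conjecture, no polynomial-time learner beats $\rho$ at horizons $B^\kappa$, $2<\kappa<4$, against predictors of $\ell_1$ norm $B$. Under that conjecture and at those horizons, top-$K$ ranking is hard although full ranking is easy. Likewise, any positive amount of Massart noise is hard with three classes although it is easy with two. The exponent 4 is optimal, and the second converse is false for the Frobenius norm.

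## 1 Introduction

The perceptron makes $O(1/\gamma^2)$ mistakes on data with margin $\gamma$. Jain, Natarajan and Tewari [1] extended this guarantee to arbitrary finite losses, arbitrary vector representations of predictions, and general norms. Their framework allows a label to have many correct predictions.

Their margin condition, however, requires all correct predictions to receive exactly the same score. A predictor can have zero loss by a wide margin and still violate it. A ranker that puts one relevant item first, for example, is perfect for precision at one wherever it puts the others. The condition also excludes label noise. This leaves a basic question: which prediction problems can be learned efficiently at the perceptron's rate, and can another kind of algorithm succeed where perceptron-style updates fail?

We make four contributions. First, we give one algorithm and one loss bound for every loss, label model and strongly convex squared norm (Theorem 1). The bound depends only on how far the conditional mean of the score moves with the label. Second, we prove a converse for learners with black-box access to the norm (Theorem 3). For noiseless models it asymptotically matches the entire learning curve, including constants. Third, assuming a planted clique conjecture, we prove a converse for all polynomial-time learners under $\ell_1$ and group norms, up to nearly the square of the perceptron's horizon (Theorem 4). For noiseless margin problems this yields a dichotomy (Corollary 5). Fourth, we apply these results to classification and ranking (Sections 3 and 4).

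The gap we prove for explicit norms is polynomial. We do not prove superpolynomial hardness for any fixed problem under an explicit norm, and we do not characterize efficient learning under the Frobenius norm (Section 5).

**Related Work.** Our algorithm chooses its prediction and its update by solving a small game. This device comes from work on the information ratio [2]. It is related to the surrogate gap methods of [3, 4], and in the noiseless case the update is a passive-aggressive projection [5].

For Gaussian inputs, the conditional mean of the score given the label is known to govern first-order methods and the generative exponent [6, 7]. Quadratic computational gaps are known for sparse PCA, sparse mixtures and sparse single-index models [8, 9, 10], and a polynomial gap is known for halfspaces over sparse inputs [11]. Our reduction uses the Gaussianization of Ma and Wu [12] and the Bernoulli rotations of Brennan and Bresler [9]. Oracle lower bounds for online learning appear in [13]. What we add is a distribution-free formula for the attainable loss, valid for general losses, with an algorithm and matching lower bounds.

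## 2 Framework and Main Results

### 2.1 Labels, Predictions, and Scores

There are $k$ predictions, $\ell$ labels, and a loss $\mathbf L:[k]\times[\ell]\to[0,C_{\mathbf L}]$. For a distribution $P$ on predictions, $\mathbf L(P,y)$ denotes the expected loss.

A *label model* is a nonempty set $Z$ of pairs $(t,q)$, where $t\in\mathbb R^d$ is a score and $q$ is a distribution on labels that is allowed at that score. The model is *noiseless* if every $q$ is a point mass. Both $\mathbf L$ and $Z$ are fixed and known to the learner.

An adversary fixes $W^\star\in\mathbb R^{d\times p}$. In round $\tau=1,\dots,n$ it chooses, using the past, an input $X_\tau\in\mathbb R^p$ and a distribution $q_\tau$ with $(W^\star X_\tau,q_\tau)\in Z$. The learner sees $X_\tau$ and predicts $\sigma_\tau$. Then $y_\tau\sim q_\tau$ is drawn with fresh randomness and revealed.

Norms are treated as in [1, Appendix B.2]. We assume that $\psi=\frac12\|\cdot\|^2$ is $\alpha$-strongly convex with respect to $\|\cdot\|$, that $\|W^\star\|\le B$, and that $\|gX_\tau^\top\|_\star\le R\|g\|_2$ for all $g\in\mathbb R^d$. The *complexity* of the instance is
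$$M=B^2R^2/\alpha .$$
If $\|W^\star\|_{2,1}\le B$ and $\|X_\tau\|_\infty\le1$, the group norm used in [1, Corollary 8] gives $M=O(B^2\log p)$. This covers the entrywise $\ell_1$ norm, since $\|W\|_{2,1}\le\|W\|_1$.

A *scenario* $J$ draws $(t,q)$ from a finitely supported distribution on $Z$ and then draws $y\sim q$. Its *risk* and *signal* are
$$\operatorname{risk}(J)=\min_\sigma \mathbb E\,\mathbf L(\sigma,y),\qquad \operatorname{sig}(J)=\mathbb E\,\big\|\mathbb E[t\mid y]-\mathbb E t\big\|_2^2 .$$
For $\delta\ge0$, define
$$\Gamma(\delta)=\sup\Big\{\sum_i a_i\operatorname{risk}(J_i)\ :\ \sum_i a_i\operatorname{sig}(J_i)\le\delta\Big\},\qquad \rho=\Gamma(0),$$
where the supremum is over finitely many scenarios with positive weights summing to one. The function $\Gamma$ is bounded, concave and nondecreasing. It is continuous at zero when $Z$ is compact (Appendix A).

### 2.2 Margins

Suppose each prediction has a unit vector $\operatorname{rep}(\sigma)\in\mathbb R^d$, and $\operatorname{pred}(t)$ maximizes $\langle\operatorname{rep}(\sigma),t\rangle$. Let $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ be nonempty, and put
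$$\operatorname{mar}_y(t)=\max_{\sigma\in\Sigma_y}\langle\operatorname{rep}(\sigma),t\rangle-\max_{\sigma\notin\Sigma_y}\langle\operatorname{rep}(\sigma),t\rangle ,$$
where an empty maximum is $-\infty$. Define $C_y=\{\operatorname{mar}_y>0\}$ and $K_y=\{\operatorname{mar}_y\ge1\}$.

The *margin model* is the noiseless model that allows label $y$ at every $t\in K_y$. It asks only that some correct prediction beat all incorrect ones. Margin $\gamma$ for a unit norm predictor corresponds to $B=1/\gamma$.

Call a nonempty set $S$ of labels *confusable* if the convex hulls of the sets $C_y$, $y\in S$, have a common point. Its *value* is $\operatorname{val}(S)=\min_P\max_{y\in S}\mathbf L(P,y)$.

### 2.3 Algorithm

Call $(\lambda,V)$ *admissible* if $\lambda\ge0$ and $\operatorname{risk}(J)\le V+\lambda\operatorname{sig}(J)$ for every scenario $J$. Given its current score $\hat t$, the algorithm finds a distribution $P$ and vectors $g_1,\dots,g_\ell\in\mathbb R^d$ such that
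$$\sum_y q(y)\Big[\mathbf L(P,y)+\lambda\|g_y\|_2^2-2\lambda\langle g_y,t-\hat t\rangle\Big]\le V\quad\text{for all }(t,q)\in Z. \tag{1}$$
This is a convex feasibility problem in $k+d\ell$ variables, whatever the values of $n$ and $p$.

**Algorithm 1** Predtron for a General Label Model

1. Set $\Theta_1=0$.
2. For $\tau=1,\dots,n$:
   - Receive $X_\tau$ and compute $\hat t=\nabla\psi^*(\Theta_\tau)X_\tau$.
   - Find $(P,g)$ satisfying (1), and predict $\sigma_\tau\sim P$.
   - Receive $y_\tau$ and set $\Theta_{\tau+1}=\Theta_\tau+(\alpha/R^2)\,g_{y_\tau}X_\tau^\top$.

**Theorem 1.** *For every admissible $(\lambda,V)$, problem (1) is always feasible, and Algorithm 1 satisfies*
$$\mathbb E\sum_{\tau=1}^n\mathbf L(\sigma_\tau,y_\tau)\le Vn+\lambda M .$$
*For a suitable admissible pair, the right side equals $n\,\Gamma(M/n)$.*

**Proposition 2.** *In the margin model, $\rho$ is the largest value of a confusable set, and $\Gamma(\delta)\le\rho+4C_{\mathbf L}\delta$. For $(\lambda,V)=(4C_{\mathbf L},\rho)$, problem (1) is solved by projecting $\hat t$ onto at most $\ell$ fixed polyhedra. The expected loss is then at most*
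$$\rho n+\frac{4C_{\mathbf L}R^2}{\alpha\gamma^2}.$$

### 2.4 Lower Bounds

A *black-box learner* knows $n,p,B,R,\alpha$ and has unlimited computation, but accesses the norm only by queries. A query is a matrix $A$. The answer consists of $\|A\|$, $\|A\|_\star$, $\nabla\psi^*(A)$ and a subgradient of $\psi$ at $A$. Algorithm 1 makes one query per round.

**Theorem 3.** *Let $\delta=0$, or let $\delta>0$ and $Z$ be noiseless. For every $\epsilon>0$ there are $c,M_0>0$ such that the following holds whenever $M\ge M_0$ and $\delta n\le M$. Every black-box learner making at most $e^{cM}$ queries has expected loss at least $(\Gamma(\delta)-\epsilon)n$ for some norm and some instance of complexity at most $M$.*

For an explicit norm we need a hardness assumption. Consider a binary matrix whose rows form $N$ blocks of size $b$ and whose columns form $s$ blocks of size $w$. In the *null* distribution its entries are independent fair bits. In the *planted* distribution, we also choose one row and one column uniformly from each block and set the resulting $N\times s$ submatrix to ones.

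**Assumption ($k$-partite bipartite planted clique, or $k$-BPC [9]).** *If $N=o(b)$, $s=o(w)$, and the two side lengths are polynomially related, then every randomized polynomial-time test distinguishes these distributions with advantage $o(1)$.*

**Theorem 4.** *Assume $k$-BPC. Fix any $\mathbf L$ and $Z$, any $\epsilon>0$, and any $\kappa\in(2,4)$. For an integer $B$, let $n=\lfloor B^\kappa\rfloor$ and $p=B^{18}$. For every randomized polynomial-time learner and all large $B$, there is an instance with $\|W^\star\|_1\le B$ and $\|X_\tau\|_\infty\le1$ on which the expected loss is at least $(\rho-\epsilon)n$.*

At these horizons $M/n\to0$. Hence, for margin models and compact models, Algorithm 1 has average loss at most $\rho+o(1)$, and under $k$-BPC no polynomial-time learner improves on $\rho$.

**Corollary 5.** *Consider a fixed margin model with $\ell_1$ or group $(2,1)$ margin $\gamma$ and $\|X_\tau\|_\infty\le1$.*

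1. *If every confusable set has a common correct prediction, Algorithm 1 has total loss $O(\gamma^{-2}\log p)$, using $O(p)$ real operations per round.*
2. *Otherwise, assuming $k$-BPC, every polynomial-time learner has worst-case expected total loss at least $\gamma^{-4+o(1)}$, with $p$ polynomial in $1/\gamma$.*

This follows because $\operatorname{val}(S)=0$ exactly when the labels in $S$ have a common correct prediction.

## 3 Relationship to Existing Results

The hardness statements in this section and the next refer to the setting of Theorem 4: they assume $k$-BPC and concern $\ell_1$ margins at horizons $\gamma^{-\kappa}$ with $2<\kappa<4$.

**Predtron.** The scores with margin one in the sense of [1] form a closed convex subset of $K_y$. Let $\hat t+g_y$ be the projection of $\hat t$ onto this subset, and predict $\operatorname{pred}(\hat t)$. The prediction is correct whenever $\|g_y\|_2<1/2$. As in the proof of Proposition 2, (1) then holds with $(\lambda,V)=(4C_{\mathbf L},0)$. This recovers the bound of [1, Theorem 14] for general norms. Ties serve to make the label regions convex, and Corollary 5 identifies how much convexity is needed.

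**Binary Classification with Massart Noise.** Let $d=1$ and $|t|\ge1$, and let the label differ from $\operatorname{sign}(t)$ with any probability up to $\eta\le1/2$. We use the 0-1 loss.

**Proposition 6.** *In this model $\Gamma(\delta)\le\eta+\sqrt\delta/2$. Hence Algorithm 1 makes at most $\eta n+\sqrt{Mn}/2$ mistakes in expectation.*

This is an online, general-norm form of the rate obtained in [14, 15].

**Multiclass Classification with Massart Noise.** Now let $t\in\mathbb R^m$ have one coordinate exceeding all others by at least one. The label may differ from that class with any probability up to $\eta$.

**Proposition 7.** *For $m\ge3$ and every $\eta>0$, this model has $\rho\ge1-1/(m-1)$ under the 0-1 loss.*

Thus three classes and arbitrarily little noise force error arbitrarily close to $1/2$ on polynomial-time learners. Statistical query lower bounds for multiclass classification with random noise are given in [16]. Those bounds are superpolynomial, but with three classes they concern reaching the optimal error.

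**Intersections of Two Halfspaces.** Represent three predictions by $e_1,e_2,e_3$. Let label $+$ accept the third and label $-$ accept the other two, with loss one otherwise. The point $e_3\in C_+$ is the midpoint of $e_3\pm2(e_1-e_2)\in C_-$, so $\rho=1/2$.

The superpolynomial lower bounds of [17, 18] need a growing number of halfspaces, and the bound of [19] concerns polynomial threshold representations. Theorem 4 gives a smaller gap, but it applies to two halfspaces and to all polynomial-time learners.

## 4 Multilabel Ranking

Predictions are now rankings of $m$ items, and a label is a nonempty set of relevant items. Take any representation $f(\sigma)/\|f(\sigma)\|_2$ with $f$ strictly decreasing, so that decoding sorts the scores.

**Corollary 8.** *In the margin model, the NDCG loss has $\rho=0$. For $1\le K\le m-2$, the losses $1-\mathrm{NDCG@}K$ and $1-\mathrm{Precision@}K$ have $\rho\ge1-(K+1)/m$.*

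The lower bound is the loss of a random ranking when $K+1$ items are relevant. So truncating the measure can leave polynomial-time learners no better than chance, on data that a linear ranker handles perfectly. This holds for every choice of $f$.

## 5 Scope of the Lower Bounds

The first result below shows that the obstacle in Theorem 4 is computational. The other two show that its restrictions on the horizon and the norm are necessary.

**Proposition 9.**

1. *Let $\|W^\star\|_{2,1}\le B$ and $\|X_\tau\|_\infty\le1$. In every fixed margin model, an inefficient learner has expected loss $O(B\sqrt{n\log n\log p})$. In the Massart models above, the same bound holds after adding $\eta n$.*
2. *Under the same norm bounds, some margin model with $\rho=1/2$ has an efficient learner with total loss $O(B^4\log p)$.*
3. *Some noiseless model with $\rho=1/2$ has an efficient learner making at most $8B^2\ln(2p)$ mistakes when $\|W^\star\|_F\le B$ and $\|X_\tau\|_2\le1$.*

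## References

[1] P. Jain, N. Natarajan, and A. Tewari. Predtron: A family of online algorithms for general prediction problems. *NIPS*, 2015.

[2] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[3] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.

[4] S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.

[5] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

[6] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[7] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

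[8] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[9] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[10] L. Wang, Z. Yang, and Z. Wang. Statistical-computational tradeoff in single index models. *NeurIPS*, 2019.

[11] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[12] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

[13] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[14] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*, 2024.

[15] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*, 2024.

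[16] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. *ICML*, 2025.

[17] S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

[18] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

[19] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

[20] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2011.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 2005.

## A Proofs of Theorem 1 and Proposition 2

We begin with feasibility.

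**Lemma 10.** *If $(\lambda,V)$ is admissible, then (1) has a solution for every $\hat t$.*

*Proof.* Write $F(P,g;t,q)$ for the left side of (1). Fix $g_y=0$ for labels that have probability zero throughout $Z$, and for all labels if $\lambda=0$. Choose a finite $Z_0\subseteq Z$ in which every label that can occur has positive probability under some pair.

Let $Z_1\subseteq Z$ be finite and contain $Z_0$. The function $\max_{Z_1}F$ is continuous. It has compact sublevel sets, because it dominates the average over $Z_0$, which is coercive in the free vectors $g_y$. The minimax theorem, applied to scenarios supported on $Z_1$, gives
$$\min_{P,g}\max_{Z_1}F=\max_J\inf_{P,g}\mathbb E_JF=\max_J\Big[\operatorname{risk}(J)-\lambda\,\mathbb E\|\mathbb E[t\mid y]-\hat t\|_2^2\Big]\le V.$$
The last step uses $\mathbb E\|\mathbb E[t\mid y]-\hat t\|_2^2\ge\operatorname{sig}(J)$. The compact sets $\{\max_{Z_1}F\le V\}$ therefore have the finite intersection property, and any common point solves (1). For definiteness, take the solution of least Euclidean norm. □

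*Proof of Theorem 1.* Put $\nu=\alpha/R^2$ and $t_\tau=W^\star X_\tau$. Let $\hat t_\tau$ and $g_\tau$ be the score and update vector of round $\tau$. Since $\psi^*$ is $(1/\alpha)$-smooth in the dual norm [20],
$$\psi^*(\Theta_{\tau+1})\le\psi^*(\Theta_\tau)+\nu\langle g_\tau,\hat t_\tau\rangle+\tfrac\nu2\|g_\tau\|_2^2 .$$
Fenchel's inequality gives $\psi^*(\Theta_{n+1})\ge\nu\sum_\tau\langle g_\tau,t_\tau\rangle-B^2/2$. Together these yield
$$\sum_\tau\Big(2\langle g_\tau,t_\tau-\hat t_\tau\rangle-\|g_\tau\|_2^2\Big)\le B^2/\nu=M. \tag{2}$$
Apply (1) to $(t_\tau,q_\tau)$, take expectations, sum, and use (2). The expected loss is at most $Vn+\lambda M$.

Finally, let $\delta=M/n>0$, and let $\lambda\ge0$ be a supergradient of $\Gamma$ at $\delta$. Every scenario satisfies
$$\operatorname{risk}(J)\le\Gamma(\operatorname{sig}(J))\le\Gamma(\delta)+\lambda(\operatorname{sig}(J)-\delta).$$
Thus $(\lambda,\Gamma(\delta)-\lambda\delta)$ is admissible, and it gives the bound $n\Gamma(\delta)$. □

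*Continuity at zero for compact models.* The vector $(\Pr[y=j],\mathbb E[t\mathbf 1_{y=j}])_{j\le\ell}$ ranges over the convex hull of a compact set. Risk and signal are continuous functions of this vector, since a label of vanishing probability contributes a vanishing amount to the signal. So the pairs (signal, risk) form a compact set with compact convex hull. Hence $\Gamma(\delta)\to\Gamma(0)$ as $\delta\to0$. □

*Proof of Proposition 2.* Discard the labels with $K_y$ empty, and let $\rho'$ be the largest value of a confusable set.

Let $S$ be confusable with common point $\bar t$. For each $y\in S$, write $\bar t$ as the mean of a finitely supported distribution on $C_y$. Multiply all these points by one large constant, so that they lie in the respective sets $K_y$. Draw $y$ from a maximin distribution on $S$, and then draw $t$ from the distribution for $y$. This scenario has signal zero and risk $\operatorname{val}(S)$. Thus $\rho\ge\rho'$.

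For the other direction, note that $K_y$ is a finite union of polyhedra, so its closed convex hull is a polyhedron. Let $\hat t+g_y$ be the projection of $\hat t$ onto that polyhedron, and put $S=\{y:\|g_y\|_2<1/2\}$.

Moving a score by less than $1/2$ changes its margin by less than one. Therefore $\hat t\in\operatorname{conv}C_y$ for every $y\in S$, and $S$ is confusable or empty. Choose $P$ attaining $\operatorname{val}(S)$, or any $P$ if $S$ is empty. Then for every label,
$$\mathbf L(P,y)\le\rho'+4C_{\mathbf L}\|g_y\|_2^2. \tag{3}$$
The projection satisfies $\langle g_y,t-\hat t\rangle\ge\|g_y\|_2^2$ for all $t\in K_y$. So (1) holds with $(\lambda,V)=(4C_{\mathbf L},\rho')$.

Given any scenario, take $\hat t=\mathbb Et$. Since $\mathbb E[t\mid y]\in\operatorname{conv}K_y$, we have $\|g_y\|_2\le\|\mathbb E[t\mid y]-\mathbb Et\|_2$. Averaging (3) gives $\operatorname{risk}\le\rho'+4C_{\mathbf L}\operatorname{sig}$. Hence $\rho=\rho'$, and the stated bounds follow. □

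## B Proof of Theorem 3

We hide, inside the norm, the part of the score that the label does not reveal.

**The instance.** Choose $\zeta_0\in(0,1)$, scenarios $J_1,\dots,J_I$ and weights $a_i$ with
$$\sum_i a_i\operatorname{risk}(J_i)\ge\Gamma(\delta)-\epsilon/2,\qquad\sum_i a_i\operatorname{sig}(J_i)\le(1-\zeta_0)\delta .$$
For $\delta>0$ this uses continuity of the concave function $\Gamma$ at $\delta$. Let $\bar t_i$ be the mean score of $J_i$.

Independently in each round, draw $i_\tau\sim a$ and $(t_\tau,q_\tau,y_\tau)\sim J_{i_\tau}$. Define
$$u_\tau=\mathbb E_{J_{i_\tau}}[t\mid y=y_\tau]-\bar t_{i_\tau},\qquad h_\tau=t_\tau-\bar t_{i_\tau}-u_\tau .$$
Both have Euclidean length at most a constant $\Lambda\ge1$. Both are determined by $(i_\tau,t_\tau,q_\tau)$: if $\delta=0$ then $u_\tau=0$, and otherwise $q_\tau$ determines $y_\tau$.

Let $\zeta>0$ be a small constant. Set $p=n+I$ and $X_\tau=e_\tau+\zeta e_{n+i_\tau}$, and define
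$$U=[u_1,\dots,u_n,\bar t_1/\zeta,\dots,\bar t_I/\zeta],\qquad H=[h_1,\dots,h_n,0,\dots,0].$$
Then $W^\star=U+H$ satisfies $W^\star X_\tau=t_\tau$.

**The norm.** Put $H'=H/(\zeta\sqrt M)$ and
$$\|W\|=\min_{W=A+\beta H'}\mathcal N(A,\beta),\qquad \mathcal N(A,\beta)^2=\|A\|_F^2+2\zeta\|A\|_F|\beta|+\beta^2 .$$
Write $\mathcal E^2=\|A\|_F^2+\beta^2$. Then
$$\mathcal N^2=(1-\zeta)\mathcal E^2+\zeta(\|A\|_F+|\beta|)^2,\qquad \mathcal E^2\le\mathcal N^2\le(1+\zeta)\mathcal E^2 .$$
So $\mathcal N$ is a norm, and $\mathcal N^2/2$ is $\alpha$-strongly convex with respect to $\mathcal N$ for $\alpha=(1-\zeta)/(1+\zeta)$. Applying the strong convexity inequality to minimizing decompositions shows that $\psi$ has the same property.

Since $\mathcal N\ge\mathcal E$, we have $\|\Theta\|_\star^2\le\|\Theta\|_F^2+\langle\Theta,H'\rangle^2$. Taking $\Theta=gX_\tau^\top$ shows that $R^2=1+2\zeta^2$ is valid for large $M$.

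The sum $\sum_\tau\|u_\tau\|_2^2$ has mean at most $(1-\zeta_0)M$ and variance at most $\Lambda^2M$. By Chebyshev's inequality, with probability $1-O(1/M)$,
$$\|W^\star\|\le\|U\|_F+\zeta\sqrt M\le B:=\big(\sqrt{1-\zeta_0/2}+\zeta\big)\sqrt M .$$
Fix $\zeta$ small enough that $B^2R^2/\alpha\le M$. On this event, the sequence $(i_\tau,t_\tau,q_\tau)_\tau$ specifies a valid instance, and given that sequence the labels are independent draws from the $q_\tau$.

**Queries reveal nothing.** Call a query $A$ *quiet* if $|\langle A,H'\rangle|\le\zeta\|A\|_F$. For quiet $A$ and any $A',\beta$,
$$\langle A,A'+\beta H'\rangle\le\|A\|_F(\|A'\|_F+\zeta|\beta|)\le\|A\|_F\,\mathcal N(A',\beta).$$
Thus $\|A\|_\star\le\|A\|_F$. We also have $\|A\|\le\|A\|_F$ and $\|A\|_F^2\le\|A\|\|A\|_\star$, so all three norms of $A$ agree. Equality in Fenchel's inequality gives $\nabla\psi^*(A)=A$. Since $\psi\le\frac12\|\cdot\|_F^2$ with equality at $A$, the only subgradient of $\psi$ at $A$ is $A$. A quiet query therefore receives exactly the answer it would receive from the Frobenius norm.

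Run the learner with Frobenius answers. Its queries then depend only on its own randomness and on $(i_\tau,y_\tau)_\tau$. Conditionally on these, the $h_\tau$ are independent with mean zero. By Hoeffding's inequality, each query fails to be quiet with probability at most $2\exp(-\zeta^4M/(2\Lambda^2))$. Take $c=\zeta^4/(4\Lambda^2)$. By a union bound, the true run and the Frobenius run coincide except with probability $2e^{-cM}$.

In the Frobenius run, $y_\tau$ is independent of $\sigma_\tau$ given $i_\tau$. Its expected loss is therefore at least $(\Gamma(\delta)-\epsilon/2)n$. Removing the two exceptional events costs at most $C_{\mathbf L}n\,(O(1/M)+2e^{-cM})\le\epsilon n/2$ for large $M$. Hence some valid instance has the claimed expected loss. □

## C Proof of Theorem 4

Choose a scenario $J$ with signal zero and risk at least $\rho-\epsilon/2$. Let $\bar t$ be its mean score, and let $\Lambda\ge1$ bound $\|t-\bar t\|_\infty$ on its support.

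We use the following standard fact [21, Theorem 4.4.5]. There is an absolute constant $C_0\ge1$ such that a $b\times b$ matrix with independent, mean-zero entries bounded by $\Lambda$ has operator norm at most $C_0\Lambda\sqrt b/2$, except with probability $2e^{-b}$.

Set
$$D=\ln B,\quad b=\lfloor B^2/D^6\rfloor,\quad N=\lceil n/b\rceil,\quad s=dB^8,\quad w=B^9,\quad\theta=\frac1{C_0\Lambda D\sqrt b}.$$
Since $\kappa<4$, these sizes satisfy the conditions of $k$-BPC. Note that $D/\theta=O(B/D)$. Divide the column blocks into $d$ equal groups. In the planted case, let $S_c$ be the set of $B^8$ planted columns in group $c$.

We convert the binary matrix into a labeled sequence in four steps.

**Step 1: Gaussianization.** Let $Q_1$ be the law $\mathsf N(1/D,1)$ conditioned on $(-\infty,D/2]$. For large $B$, its density is at most twice the standard normal density, so $Q_0=2\mathsf N(0,1)-Q_1$ is a probability law. Both can be sampled by rejection from the standard normal.

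Replace every bit $z$ by an independent draw from $Q_z$. A fair bit becomes exactly $\mathsf N(0,1)$. A planted bit becomes $\mathsf N(1/D,1)$ up to total variation $e^{-D^2/10}$. The total error is $o(1)$.

**Step 2: labels and candidate scores.** For each row block, draw $b$ independent labels $y_1,\dots,y_b$ from the label marginal of $J$. For every $j$ and every row $r$ of the block, independently draw $(t_{jr},q_{jr})$ from $J$ conditioned on $y=y_j$. For $c\in[d]$, form the $b\times b$ matrix
$$A^c_{jr}=\theta D\,(t_{jr}-\bar t)_c .$$
Because $J$ has signal zero, the entries of $A^c$ are independent and have mean zero given the labels. Hence all these matrices have operator norm at most $1/2$ with probability $1-o(1)$. Replace any matrix that violates this bound by zero.

**Step 3: rotation.** Within each row block, replace each column $z\in\mathbb R^b$ of group $c$ by
$$A^cz+(I-A^c(A^c)^\top)^{1/2}z',$$
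where $z'$ is a fresh standard Gaussian vector. Conditionally on everything drawn in Step 2, this maps $\mathsf N(0,I)$ to $\mathsf N(0,I)$, and it maps $\mathsf N(e_r/D,I)$ to $\mathsf N(A^ce_r/D,I)$.

Attach label $y_j$ to output row $j$ of the block. Keep the first $n$ rows overall, and call their entries $z_{\tau v}$.

**Step 4: inputs.** Divide each $z_{\tau v}$ by $D$, clip it to $[-1,1]$, and round it to a multiple of $B^{-5}$. Append a constant feature $1$ and the indicator vector $e_\tau\in\mathbb R^n$, and pad with zeros to length $p=B^{18}$. The result is $X_\tau$.

**The null case.** The $z_{\tau v}$ are standard normals independent of all labels, and the labels are independent of one another. Every learner therefore has expected loss at least $(\rho-\epsilon/2)n$.

**The planted case.** In each block, let $(t_\tau,q_\tau)$ be the candidate belonging to the planted row. That row is independent of Step 2, so the triples $(t_\tau,q_\tau,y_\tau)$ are independent draws from $J$. Up to total variation $o(1)$, for $v$ in group $c$,
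$$z_{\tau v}=\xi_{\tau v}+\theta\,(t_\tau-\bar t)_c\,\mathbf 1[v\in S_c], \tag{4}$$
where the $\xi_{\tau v}$ are independent standard normals, independent of the triples and of the sets $S_c$.

Under (4), the following holds with probability $1-o(1)$. Every $|\xi_{\tau v}|$ is at most $D/2$, and every average $B^{-8}\sum_{v\in S_c}\xi_{\tau v}$ has absolute value at most $DB^{-4}$. On this event nothing is clipped, and we define $W^\star$ as follows.

In row $c$, put weight $D/(\theta B^8)$ on each feature in $S_c$, and weight $\bar t_c$ on the constant feature. These weights have total $\ell_1$ norm $O(B/D)$. They reproduce each coordinate of $t_\tau$ with error at most
$$(D/\theta)(B^{-4}+B^{-5})=O(B^{-3}/D).$$
Cancel this error exactly by placing its negative on the indicator feature of round $\tau$. Since $n\le B^4$, this adds $O(B/D)$ to the norm. So for large $B$,
$$\|W^\star\|_1\le B\qquad\text{and}\qquad W^\star X_\tau=t_\tau\ \text{ for all }\tau .$$

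The matrix $W^\star$ and the inputs depend only on the scores $t_\tau$, the noise $\xi$ and the sets $S_c$. Given these and the $q_\tau$, the labels are independent with laws $q_\tau$. Thus the planted case is within total variation $o(1)$ of a mixture of valid instances.

**The test.** Suppose that, for infinitely many $B$, a polynomial-time learner has expected loss below $(\rho-\epsilon)n$ on every valid instance. Run it on the constructed sequence, and answer "null" with probability equal to its total loss divided by $C_{\mathbf L}n$. For those $B$, this test has advantage at least $\epsilon/(2C_{\mathbf L})-o(1)$, which contradicts $k$-BPC.

The reduction needs only inverse polynomial precision. The fresh Gaussian in Step 3 has covariance at least $\frac34I$, so sufficiently small numerical errors change the law of the rounded output by $o(1)$. In particular, only $O(\log B)$ digits of the constants defining $J$ are used. A uniform test can try all such digit strings and keep the one that performs best on null and planted matrices that it generates itself. □

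## D Proofs for Results in Sections 3 and 4

*Proof of Proposition 6.* Take a scenario. By symmetry, assume $\bar t=\mathbb Et\ge0$. Let $\xi=\mathbf 1[y=-1]-\eta$.

If $t\ge1$ then $\mathbb E[\xi\mid t,q]\le0$, and if $t\le-1$ then $\mathbb E[\xi\mid t,q]\ge0$. In both cases $(1+t)\,\mathbb E[\xi\mid t,q]\le0$. Averaging gives
$$(1+\bar t)\,\mathbb E\xi\le-\operatorname{Cov}(t,\xi)=-\operatorname{Cov}(\mathbb E[t\mid y],\xi)\le\tfrac12\sqrt{\operatorname{sig}(J)} .$$
Predicting $+1$ has loss $\eta+\mathbb E\xi$. So $\operatorname{risk}(J)\le\eta+\frac12\sqrt{\operatorname{sig}(J)}$, and concavity of the square root gives the claim. □

*Proof of Proposition 7.* Let $h=m-1\ge2$. Decreasing $\eta$ only shrinks the model, so assume $\eta\le1/h$. Put $u_c=e_c-\frac1h\sum_{j\le h}e_j$ and $T=(2-\eta)/\eta^2$. For each $c\le h$, use the following three pairs, where $a\ge1$ will be chosen below.

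| Score | Unnormalized weight | Label |
|---|---|---|
| $u_c-e_m$ | $1$ | $c$ |
| $u_c-ae_m$ | $1$ | $m$ with probability $\eta$, otherwise $c$ |
| $-Tu_c+(T+1)e_m$ | $\eta$ | $c$ with probability $\eta$, otherwise $m$ |

The first two scores have class $c$ and the third has class $m$, each with gap at least one. So all three pairs are allowed.

Label $c$ receives masses $1$, $1-\eta$ and $\eta^2$ from the three types. By the choice of $T$, the first $h$ coordinates of its conditional mean vanish. They also vanish for label $m$, because $\sum_cu_c=0$.

It remains to match the last coordinate. Given label $m$, the second type has probability greater than $1/2$ and the third has probability at least $1/3$. Given a label $c\le h$, these probabilities are less than $1/2$ and at most $1/7$. Hence the mean last coordinate is larger for label $m$ when $a=1$, and smaller when $a$ is large. Some $a$ makes the means equal, and then the signal is zero.

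Each label $c\le h$ has mass $2-\eta+\eta^2$. Label $m$ has mass $h\eta(2-\eta)$, which is smaller. So no label has probability above $1/h$, and the risk is at least $1-1/h$. □

*Proof of Corollary 8.* For NDCG, $C_y=\{t:t_i>t_j\text{ for all }i\in y,\ j\notin y\}$ is convex. Sorting a common point of several such sets gives a common correct ranking. So $\rho=0$.

For the truncated losses, let $|y|=K+1$ and $i\in y$. The score $\mathbf 1_y-(K+1)e_i$ places the $K$ items of $y\setminus\{i\}$ strictly first, so it lies in $C_y$. The average of these scores over $i\in y$ is zero. Thus all labels of size $K+1$ form a confusable set.

Under the uniform distribution on these labels, each position of any ranking is relevant with probability $(K+1)/m$. Both losses therefore have expectation $1-(K+1)/m$ for every ranking. □

## E Proof of Proposition 9

*Part 1.* We use Maurey's sampling argument. Since $\|W^\star\|_1\le\sqrt dB$, the matrix $W^\star$ is the mean of a random matrix that is either zero or has a single nonzero entry $\pm\sqrt dB$. Let $\widehat W$ be the average of $T=\lceil8d^2B^2\ln(4dn)\rceil$ independent copies.

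For any input sequence, Hoeffding's inequality and a union bound show that some outcome satisfies $\|\widehat WX_\tau-W^\star X_\tau\|_2<1/2$ in every round. The predictor $\operatorname{pred}(\widehat WX)$ then has zero loss in the margin model, and it predicts the noiseless class in the Massart models.

There are at most $(2dp+1)^T$ possible outcomes. Exponential weights over them has expected regret $O(C_{\mathbf L}\sqrt{nT\log(2dp+1)})$ [20], which is the stated bound.

*Part 2.* Represent four predictions by $(\pm1,\pm1)/\sqrt2$. A prediction has loss zero if the product of its signs equals the label $y\in\{\pm1\}$, and loss one otherwise. Each $C_y$ is symmetric about the origin, so $\rho=1/2$.

Margin one implies $y\,t_1t_2\ge1/2$. The product $t_1t_2$ is a linear function of $XX^\top$ with $\ell_1$ norm at most $B^2$. Binary Predtron on these $p^2$ features therefore makes $O(B^4\log p)$ mistakes.

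*Part 3.* Let $d=2$ and use the 0-1 loss. Allow label $c\in\{1,2\}$ when $|t_c|\ge\max(1,2|t_{3-c}|)$. Both regions are symmetric about the origin, so $\rho=1/2$.

We use a matrix exponentiated update [22]. Keep symmetric $p\times p$ matrices $\Theta_1,\Theta_2$, initially zero, and predict the $c$ that maximizes $X^\top e^{\Theta_c}X$. After a mistake with true label $c$, add $XX^\top/4$ to $\Theta_c$ and subtract $XX^\top/2$ from $\Theta_{3-c}$.

For $\|X\|_2\le1$ and real $a$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{\Theta+aXX^\top}\le\operatorname{tr}e^\Theta+(e^a-1)X^\top e^\Theta X .$$
On a mistake, $X^\top e^{\Theta_c}X\le X^\top e^{\Theta_{3-c}}X$. Since $e^{1/4}-1<1-e^{-1/2}$, the quantity $\operatorname{tr}e^{\Theta_1}+\operatorname{tr}e^{\Theta_2}$ never exceeds its initial value $2p$. If $w_1,w_2$ are the rows of $W^\star$, it follows that
$$w_1^\top\Theta_1w_1+w_2^\top\Theta_2w_2\le B^2\ln(2p).$$
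Each mistake increases the left side by $t_c^2/4-t_{3-c}^2/2\ge1/8$. So there are at most $8B^2\ln(2p)$ mistakes. □
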